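\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\vec}{\overline}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\Kd}{\mathsf{K}^{\downarrow}}
\newcommand{\hKd}{\widehat{\mathsf{K}}^{\downarrow}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\ELAS}{\ensuremath{\mathbf{ELAS}}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\lra}{\leftrightarrow}
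\newcommand{\md}{\mathrm{md}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Nm}{\mathrm{Nm}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Suc}{\mathit{Suc}}
\newcommand{\Grid}{\mathit{Grid}}

\title{When Names Are Read in One World:\\ A Decidable Epistemic Logic with Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Seligman introduced an epistemic logic with assignments for agents whose names are not commonly known, and conjectured that it is decidable over S5 models. It later turned out to be undecidable. We find a decidable fragment that expresses all eight of their motivating examples. In this \emph{anchored} fragment, the variables carried into the scope of a modality are assigned at a single world, and identities between these variables and names occur only as the condition, or only as the conclusion, of the first modality. The numbers of names and variables, the arity of predicates and the modal depth are unbounded. Our main result is that satisfiability over constant-domain S5 models is decidable and \Tower-complete, even with global premises and common knowledge of sentences. We also show that every further knowledge operator given by a Boolean pattern of identities is either definable in the fragment or makes it undecidable.
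\end{abstract}

\section{Introduction}

At a masked ball, Carol sees one guest slip a letter to another. The guests are Ann and Bill, but Carol cannot tell. Dan, who has never met either of them, hears from the host that Ann and Bill were seen. So Dan knows that Carol knows, of Ann and Bill, that the first gave a letter to the second, and yet neither Dan nor Carol knows who Ann is. By morning, what Dan heard is common knowledge among his friends. Is there an algorithm that tells us what follows from a story like this?

Wang and Seligman \cite{WS} designed the language \ELAS\ for such situations. It responds to the problems of naming raised by Grove \cite{Grove}, and builds on term-modal logic \cite{FTV} and its dynamic version \cite{Kooi}. Names may denote different agents at different worlds, knowledge operators are indexed by terms, and an assignment $[x:=a]$ stores the present bearer of $a$ in a rigid variable. Dan's knowledge is written
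\[
\K_d\,[x:=a][y:=b]\,\K_c\,Pxy, \tag{$\star$}
\]
and $[x:=a]\K_c(x\approx a)$, abbreviated $\K_c a$, says that Carol knows who Ann is. Wang and Seligman axiomatised \ELAS\ over S5 models. They left out quantifiers in the hope of obtaining a decidable logic, and conjectured that they had succeeded.

The conjecture is false. Inside one equivalence class, $\K_z[x:=a]$ acts as a universal quantifier. Fitting \cite{Fitting} had used this effect to embed first-order logic in S5 with predicate abstraction, and his argument carries over to assignments \cite{WWS,CTW}. The logic is decidable over arbitrary and over reflexive models \cite{WWS,CTW}, but these do not support introspection.

The usual way to keep both S5 and decidability is to require \emph{monodicity}: at most one variable may be free in the scope of a modality. This excludes $(\star)$. It also combines badly with non-rigid names. Artale, Hampson, Kontchakov, Mazzullo and Wolter \cite{AHKMW} prove that validity is decidable for several monodic fragments with non-rigid constants over multi-agent S5, but that global consequence is undecidable already for the one-variable fragment with two agents. Another line of work takes knowing a value as a primitive \cite{WF,BS}. It includes a decidable logic with common knowledge \cite{BS}, in which the agents are fixed indices rather than bearers of non-rigid names.

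In this paper we restrict \emph{where} variables are assigned, and leave their number free. In $(\star)$ the two variables receive their values at the same world, although that world ranges over everything Dan considers possible. We call it the \emph{anchor}. Let us keep one variable $x_a$ for each name $a$, and write $\Kd_t\phi$ for `store the present bearer of each name $a$ in $x_a$; then $t$ knows $\phi$'. Now $(\star)$ becomes $\K_d\Kd_c Px_ax_b$. Stored agents may be carried through any number of further knowledge operators, and may index them, until the next $\Kd$ replaces them all. This is the discipline of one stored index, familiar from Vlach's treatment of `then' \cite{Vlach}.

Identity needs one more restriction. A positive combination $\gamma$ of identities $x_a\approx b$ may be the condition of what is known, as in $\Kd_t(\gamma\to\phi)$. It may also be the conclusion, as in $\Kd_t(\chi\to\gamma)$, provided that $\chi$ is a sentence, that is, does not depend on the stored agents. Knowing who is of the second kind. We also allow common knowledge of sentences, so that we can say that names are, or are not, commonly known. We call the resulting formulas \emph{anchored}.

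Our main result is that satisfiability of anchored sentences over constant-domain S5 models is decidable, even under global premises (Section~\ref{sec.dec}). The problem is \Tower-complete (Section~\ref{sec.low}), and the logic lacks the finite model property. In Section~\ref{sec.max} we classify the operators $\Kd_t(\chi\to\epsilon)$, where $\epsilon$ is an arbitrary Boolean pattern of identities. If $\epsilon$ is \emph{convex}, the operator is already definable, and otherwise adding it gives an undecidable logic. We also show that four other relaxations of the syntax lead to undecidability.

\section{Preliminaries}\label{sec.pre}

We first recall \ELAS\ from \cite{WS} and add common knowledge to it.

\begin{defn}[Language]
A term is a variable or a name. Formulas are given by
\[
\phi::= t\approx t\mid P\vec t\mid\neg\phi\mid(\phi\land\phi)\mid\K_t\phi\mid[x:=t]\phi\mid\CK_T\phi ,
\]
where $P$ is a predicate symbol, possibly of arity $0$, and $T$ is a finite set of terms. \ELAS\ is the part without $\CK$. We write $\hK_t$ for $\neg\K_t\neg$. In $[x:=t]\phi$ the assignment binds $x$ in $\phi$, but not in $t$.
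\end{defn}

\begin{defn}[Semantics]
An \emph{epistemic model} $\M=\langle W,I,R,\rho,\eta\rangle$ has non-empty sets $W$ of worlds and $I$ of agents, and an equivalence relation $R_i$ on $W$ for each $i\in I$. At each world $w$ it gives each predicate $P$ a relation $\rho(P,w)$ on $I$ and each name $a$ a bearer $\eta(a,w)\in I$. We write $[w]_i$ for the $R_i$-class of $w$.

For an assignment $\sigma$ of agents to variables, put $\sigma_w(x)=\sigma(x)$ and $\sigma_w(a)=\eta(a,w)$. A \emph{$T$-step} leads from $w$ to any world in $[w]_{\sigma_w(t)}$ with $t\in T$. Atoms and connectives are read as usual, and
\[
\begin{array}{lcl}
\M,w,\sigma\vDash\K_t\phi&\Leftrightarrow&\M,v,\sigma\vDash\phi\text{ for all }v\in[w]_{\sigma_w(t)},\\
\M,w,\sigma\vDash[x:=t]\phi&\Leftrightarrow&\M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi,\\
\M,w,\sigma\vDash\CK_T\phi&\Leftrightarrow&\M,v,\sigma\vDash\phi\text{ for all $v$ reached from $w$ by zero or more $T$-steps.}
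\end{array}
\]
\end{defn}

For each name $a$ we reserve a variable $x_a$, its \emph{register}. The other variables are \emph{parameters}, written $z$; they serve as rigid names. Define
\[
\Kd_t\phi\ :=\ [y:=t][x_{a_1}:=a_1]\cdots[x_{a_k}:=a_k]\,\K_y\phi,
\]
where $x_{a_1},\dots,x_{a_k}$ are the registers free in $\phi$ and $y$ is fresh. Thus the index $t$ is evaluated before the registers are overwritten. From now on we treat $\Kd_t$ as a primitive modality. The modal depth $\md(\phi)$ counts each of $\K$, $\Kd$ and $\CK$ once. An identity is \emph{local} unless one side is a register and the other is a name.

\begin{defn}[Anchored formulas]\label{def.anch}
\emph{Tests} $\gamma$ and \emph{anchored formulas} $\phi$ are given by
\begin{align*}
\gamma&::=\top\mid\bot\mid x_a\approx b\mid(\gamma\land\gamma)\mid(\gamma\lor\gamma),\\
\phi&::=t\approx t'\mid P\vec t\mid\neg\phi\mid(\phi\land\phi)\mid\K_t\phi\mid\Kd_t(\gamma\to\phi)\mid\Kd_t(\chi\to\gamma)\mid\CK_T\chi .
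\end{align*}
Here $a,b$ are names, $t\approx t'$ is local, $T$ contains no register, and $\chi$ is an \emph{anchored sentence}, meaning an anchored formula without free registers. Sentences may contain parameters.
\end{defn}

We use the other Boolean connectives and constants freely. We write $\Kd_t\phi$ and $\Kd_t\gamma$ when the antecedent is $\top$, and $\hKd_t(\gamma\land\phi)$ for $\neg\Kd_t(\gamma\to\neg\phi)$, again omitting $\top$.

With $\sigma$ fixed on the parameters, $\M,v,w\vDash\phi$ means that $\phi$ holds at $v$ when each $x_a$ has the value $\eta(a,w)$. The world $w$ is the \emph{anchor}. The value $t[v,w]$ of a term is then $\eta(a,v)$ for $t=a$, $\eta(a,w)$ for $t=x_a$, and $\sigma(z)$ for $t=z$. Hence
\[
\M,v,w\vDash\Kd_t\phi\quad\Leftrightarrow\quad\M,u,v\vDash\phi\text{ for all }u\in[v]_{t[v,w]}.
\]

The following table gives anchored forms of knowing who and of the examples in the introduction of \cite{WS}, with their numbering there.
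\begin{center}
\begin{tabular}{|lll|}
\hline
&$\K_tb$&$\Kd_t(x_b\approx b)$\\
(ii)&$[x:=a]\K_a\K_bHx$&$\Kd_a\K_bHx_a$\\
(iii)&$[y:=b]\K_a\K_yHa$&$\Kd_a\K_{x_b}Ha$\\
(iv)&$[x:=a][y:=b]\K_a\K_yHx$&$\Kd_a\K_{x_b}Hx_a$\\
(vii)&$[x:=b][y:=a](\K_cMxy\land\neg\K_c(a\approx x\land y\approx b))$&$\Kd_cMx_bx_a\land\neg\Kd_c(x_b\approx a\land x_a\approx b)$\\
\hline
\end{tabular}
\end{center}
The remaining examples (i), (v), (vi) and (viii) use assignments only for knowing who. The conditional operator of \cite{WF}, `given $\chi$, $a$ knows who $b$ is', is $\Kd_a(\chi\to\Kd_{x_a}(\chi\to x_b\approx b))$. The sentence $\CK_{\{a,b\}}(\K_aa\land\K_ab\land\K_ba\land\K_bb)$ says that the names $a$ and $b$ are commonly known between their bearers.

\begin{remark}
The notation $\Kd$ captures the informal description in the introduction. Take an identity-free \ELAS\ formula whose assignments all have the form $[x:=a]$ and whose free variables are parameters. Suppose that, for each subformula $\K_t\psi$, the assignments binding free variables of $\psi$ all occur at one modal depth. If this is the depth at which $\K_t\psi$ itself occurs, change $\K_t$ to $\Kd_t$. Replace an occurrence of $x$ bound by $[x:=a]$ with $a$ if it is at the depth of that assignment, and with $x_a$ otherwise. Deleting the original assignments now leaves an equivalent anchored sentence.
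\end{remark}

\begin{proposition}
Some satisfiable anchored sentence without $\CK$ has only models with infinitely many worlds and agents.
\end{proposition}
\begin{proof}
Take $\K_z\big(Pb\land\neg Pa\land\hKd_z(x_b\approx a)\land\Kd_z(Px_a\to Px_b)\big)$. In a model, one $z$-class contains worlds $w_0,w_1,\dots$ with $\eta(b,w_j)=\eta(a,w_{j+1})$. At $w_j$, the predicate $P$ holds of $\eta(a,w_k)$ for every $k>j$, by induction on $k$, and fails of $\eta(a,w_j)$. So these agents are pairwise distinct. For a model, take $W=I=\mathbb N$ with universal relations, $\eta(a,j)=j$, $\eta(b,j)=j+1$ and $\rho(P,j)=\{k\mid k>j\}$.
\end{proof}

Put $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. The class \Tower\ consists of the problems decidable in time $\tow(f(n))$ for some elementary $f$, and completeness refers to elementary reductions \cite{Schmitz}. Call a pair $(\phi,\theta)$ of anchored sentences \emph{satisfiable} if, in some epistemic model under some assignment, $\theta$ holds at every world and $\phi$ holds at some world.

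\begin{theorem}[Main theorem]\label{th.main}
Satisfiability of pairs $(\phi,\theta)$ of anchored sentences is decidable and \Tower-complete. It is \Tower-hard already when $\theta=\top$, $\phi$ does not contain $\CK$, all predicates have arity at most one, and identity occurs only in formulas $\K_za$.
\end{theorem}

\section{Decidability}\label{sec.dec}

We shall reduce satisfiability to monadic second-order logic (MSO) over structures of bounded tree-width. The obstacle is that truth depends on a world and an anchor. Even in a tree-shaped model, a unary predicate amounts to a binary relation between worlds and agents, and MSO cannot quantify over such relations.

At a \emph{single} world, however, truth is described by finitely many sets of anchors. Moreover, a world can be duplicated with a different valuation without creating any new tuple of name bearers. So we let the tree record only who bears which name, and obtain the worlds of the model from MSO quantifiers. The proof has four steps.
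\begin{itemize}
\item Define pseudo-models. They require only that a valuation can be continued for boundedly many steps from each node.
\item Glue these bounded continuations into a model.
\item Unravel any model into a pseudo-model of bounded tree-width. Only this step uses the restriction on identities.
\item Express the definition of a pseudo-model in MSO.
\end{itemize}

Fix $(\phi,\theta)$, of total length $\ell$. Let $N$ be the set of names that occur in it, directly or through a register. We may assume $n=|N|\geq1$. Let $Z$ be its set of parameters, and $d=\max(1,\md(\phi),\md(\theta))$. Terms now range over $N$, the registers of $N$, and $Z$. Let $\Sigma$ contain all subformulas of $\phi$ and $\theta$, including tests and the implications directly under $\Kd$, together with all atoms $P\vec t$ whose predicate occurs in $\phi$ or $\theta$.

In a rooted tree, $v\leq w$ means that $v$ is an ancestor of $w$, possibly $w$ itself, and $v\wedge w$ is the lowest common ancestor. The pair $(v,w)$ is \emph{$r$-close} if both nodes lie at most $r$ levels below $v\wedge w$. It is \emph{linked} if it is $d$-close and one of the two nodes is an ancestor of the other.

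\begin{defn}[Skeleton]
A \emph{skeleton} consists of the following.
\begin{itemize}
\item A rooted tree $V$ in which the children of each node $v$ are partitioned into non-empty sets. Each of these sets, together with $v$, is a \emph{cell} with \emph{top} $v$. The other nodes of the cell are its \emph{members}, and it is their \emph{parent cell}. A node is \emph{below} a cell if it has a member of the cell as an ancestor.
\item A set $A$ of agents, with maps $\eta:N\times V\to A$ and $\sigma:Z\to A$.
\item A partial map from cells to agents, which gives some cells an \emph{owner}.
\end{itemize}
An agent is \emph{named at} $v$ if it is some $\eta(a,v)$ or some $\sigma(z)$. It is \emph{near} $v$ if it is named at an ancestor at most $d$ levels above $v$. We require:
\begin{enumerate}
\item[(S1)] An agent named both at a node below a cell and at a node not below it is named at the top of that cell.
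\item[(S2)] The owner of a cell is near its top. Each agent near $v$ owns exactly one cell containing $v$.
\end{enumerate}
A cell is \emph{available} to an agent $i$ if $i$ owns it, or if it has no owner and $i$ is near none of its nodes.
\end{defn}

Cells stand for equivalence classes. Ownerless cells will provide the classes of agents who come from far away in a register. The notation $t[v,w]$ applies to nodes as it does to worlds. A \emph{$T$-step} from $v$ leads to any node of the cell that contains $v$ and is owned by $t[v,v]$, for $t\in T$. From (S1) we get:
\[
\text{an agent named at some $w\geq m$ and at some $w'\not\geq m$ is named at $m$.}\tag{Sep}
\]

\begin{defn}[Certificate]
A \emph{certificate} for a skeleton gives a set $L(v,w)\subseteq\Sigma$ for each linked pair $(v,w)$, and a set $L(v,c)\subseteq\Sigma$ for each cell $c$ and $v\in c$, such that:
\begin{enumerate}
\item[(L1)] $\phi\in L(v,v)$ for the root $v$, and $\theta\in L(v,v)$ for all $v$;
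\item[(L2)] for $\CK_T\chi\in\Sigma$: $\CK_T\chi\in L(v,v)$ iff $\chi\in L(u,u)$ for all $u$ reached from $v$ by zero or more $T$-steps.
\end{enumerate}
\end{defn}

The set $L(v,w)$ is meant to contain the formulas true at $v$ with anchor $w$, and $L(v,c)$ those true throughout $c$ with anchor $v$. Truth at other pairs is described by states, which are not part of the structure. In the next two definitions a skeleton and a certificate are given, and all formulas range over $\Sigma$.

\begin{defn}[States and tables]
A \emph{state over} $v$ is a family $X=(X_\psi)_{\psi\in\Sigma}$ of subsets of $V$ such that:
\begin{enumerate}
\item[(X1)] $w\in X_{t\approx t'}$ iff $t[v,w]=t'[v,w]$, and the Boolean connectives and constants are interpreted by the corresponding set operations;
\item[(X2)] if $\vec t[v,w]=\vec s[v,w']$, then $w\in X_{P\vec t}$ iff $w'\in X_{P\vec s}$;
\item[(X3)] if $(v,w)$ is linked, then $w\in X_\psi$ iff $\psi\in L(v,w)$;
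\item[(X4)] each $X_{\CK_T\chi}$ is $\emptyset$ or $V$.
\end{enumerate}
A \emph{table for} a cell $c$ is a family $Y=(Y_\psi)_{\psi\in\Sigma}$ of subsets of $V$ such that, for $v\in c$, we have $v\in Y_\psi$ iff $\psi\in L(v,c)$.

Let $i\in A\cup\{*\}$, where $*$ is a new symbol. A state $X$ over $v\in c$ \emph{fits} $(Y,i)$ if:
\begin{enumerate}
\item[(F1)] $Y_\psi\subseteq X_\psi$ for all $\psi$;
\item[(F2)] whenever $t[v,w]=i$, we have $w\in X_{\K_t\psi}$ iff $w\in Y_\psi$, and $w\in X_{\Kd_t\psi}$ iff $\psi\in L(v,c)$.
\end{enumerate}
For $i=*$, condition (F2) is vacuous.
\end{defn}

\begin{defn}[Pseudo-model]
Every state is \emph{$0$-good}. Suppose that $r$-good states have been defined. Let $X$ be a state over the top of $c$, and $Y$ a table for $c$. We say that $Y$ \emph{$r$-extends $X$ for $i$} if $X$ fits $(Y,i)$ and:
\begin{enumerate}
\item[(E1)] over each member of $c$ there is an $r$-good state that fits $(Y,i)$;
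\item[(E2)] for all $\psi$ and all nodes $w\notin Y_\psi$, there is an $r$-good state $X'$ over some member of $c$ that fits $(Y,i)$ and has $w\notin X'_\psi$.
\end{enumerate}
A state $X$ over $v$ is \emph{$(r+1)$-good} if:
\begin{enumerate}
\item[(G1)] each cell with top $v$ has a table that $r$-extends $X$ for $*$;
\item[(G2)] for each agent $i$ that does not own a parent cell of $v$, some cell with top $v$ that is available to $i$ has a table that $r$-extends $X$ for $i$.
\end{enumerate}
A \emph{pseudo-model} is a skeleton with a certificate such that there is a $d$-good state over every node.
\end{defn}

\paragraph{From pseudo-models to models.}
Fix a pseudo-model. A good state can be continued for only $d$ steps, whereas common knowledge looks arbitrarily far. We therefore start a new continuation at every node and run up to $d+1$ of them side by side. The one started at $m$ is responsible for the anchors that branch off at $m$.

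A \emph{point} $\alpha$ over $v$ is a family of states $X^{\alpha,m}$ over $v$. It has one state for each ancestor $m$ of $v$ at a distance $j\leq d$, and this state is $(d-j)$-good. An ancestor is \emph{active} for $v$ if $j<d$. An active $m$ is \emph{relevant} to an agent $i$ if $i$ is near $v$, or $i$ is named at some $w$ with $v\wedge w=m$. Put $i_m=i$ if $m$ is relevant to $i$, and $i_m=*$ otherwise.

\begin{lemma}[Existence lemma]\label{lem.ex}
Let $\alpha$ be a point over $v$, and let $i$ be an agent that does not own a parent cell of $v$. There is a cell $c$ with top $v$, available to $i$, such that for each active $m$, at distance $j$, some table $Y^m$ for $c$ $(d-j-1)$-extends $X^{\alpha,m}$ for $i_m$.
\end{lemma}
\begin{proof}
If $i$ is near $v$, exactly one cell with top $v$ is available to $i$, namely the one it owns. Apply (G2) to the relevant $m$ and (G1) to any others.

If $i$ is not near $v$, at most one $m$ is relevant. Indeed, suppose that $m'<m$ are relevant through $w'$ and $w$. Then $w\geq m$ and $w'\not\geq m$, so $i$ is named at $m$ by (Sep), and hence is near $v$. Obtain $c$ by applying (G2) to the relevant $m$, or to $m=v$ if there is none. Then (G1) supplies tables for this $c$ for all the irrelevant $m$.
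\end{proof}

We build a tree of worlds. Each world carries a point, which we denote by the same letter, and each edge is labelled with an agent. The root carries a point over the root of $V$. We maintain that the parent cell of $v$ is available to the label of any edge into a world over $v$.

Let $\alpha$ be a world over $v$, and let $i\in A$ differ from the label of the edge into $\alpha$, if there is one. An owned cell is available only to its owner, so Lemma~\ref{lem.ex} applies. Choose $c$ and the $Y^m$ accordingly. Give $\alpha$ an $i$-child for every point $\beta$ over a member of $c$ such that $X^{\beta,m}$ fits $(Y^m,i_m)$ for all $m$ active for $v$. The world $\alpha$ and its $i$-children form an \emph{$i$-block} with cell $c$.

The components of a point over a member $u$ of $c$ are indexed by $u$ and by the ancestors active for $v$, and they can be chosen independently. A $d$-good state over $u$ exists, and (E1) supplies the other components. So the block contains a world over every node of $c$.

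Each world lies in exactly one $i$-block. We obtain an epistemic model $\N$ with agents $A$ by taking the $i$-blocks as the classes of $R_i$. Parameters are interpreted by $\sigma$. For $\alpha$ over $v$, put $\eta(a,\alpha)=\eta(a,v)$ and
\begin{align*}
\lambda(\alpha,w)&=\{\psi\in\Sigma\mid w\in X^{\alpha,v\wedge w}_\psi\}\qquad\text{if $(v,w)$ is $d$-close},\\
\rho(P,\alpha)&=\{\vec t[v,w]\mid (v,w)\text{ is $d$-close and }P\vec t\in\lambda(\alpha,w)\}.
\end{align*}

\begin{lemma}\label{lem.block}
Let $B$ be a block with cell $c$ and tables $Y^m$, and let $v_0$ be the top of $c$. Suppose that $m=v_0\wedge w$ is active for $v_0$ and that $(u,w)$ is $d$-close for all $u\in c$. Then:
\begin{enumerate}[(1)]
\item for $\beta\in B$, $\psi\in\lambda(\beta,w)$ iff $w\in X^{\beta,m}_\psi$;
\item $w\in Y^m_\psi$ iff $\psi\in\lambda(\beta,w)$ for all $\beta\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
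(1) Let $\beta$ be over $u$. We have $u\wedge w=m$ unless $u$ is a member of $c$ and $u\leq w$. In that case $(u,w)$ is linked, and by (X3) both sides are equivalent to $\psi\in L(u,w)$.

(2) From left to right, use (F1) and (1). If $w\notin Y^m_\psi$, take the state given by (E2) as the $m$-component of a point, and choose the other components as above. This gives $\beta\in B$ with $\psi\notin\lambda(\beta,w)$.
\end{proof}

For a node $w$, we write $\N,\alpha,w\vDash\psi$ if $\psi$ holds at $\alpha$ when each $x_a$ has the value $\eta(a,w)$.

\begin{lemma}[Truth lemma]\label{lem.truth}
Let $\alpha$ be a world over $v$, let $(v,w)$ be $r$-close, and let $\psi\in\Sigma$ satisfy $r+\md(\psi)\leq d$. Then $\N,\alpha,w\vDash\psi$ iff $\psi\in\lambda(\alpha,w)$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. Identities and Boolean connectives are handled by (X1).

\emph{Case $P\vec t$.} Suppose that $(v,w)$ and $(v,w')$ are $d$-close and $\vec t[v,w]=\vec s[v,w']$. It suffices to show that $P\vec t\in\lambda(\alpha,w)$ iff $P\vec s\in\lambda(\alpha,w')$. Put $m=v\wedge w$ and $m'=v\wedge w'$. If $m=m'$, this is (X2). Otherwise assume $m'<m$, by symmetry, so that $w\geq m$ and $w'\not\geq m$. Each entry of the tuple is either named at $v$, or named at both $w$ and $w'$. In the second case it is named at $m$, by (Sep). So the tuple equals $\vec q[v,m]$ for some terms $\vec q$. The pair $(v,m)$ is linked. By (X2) and (X3), applied to $X^{\alpha,m}$ and to $X^{\alpha,m'}$, both statements are equivalent to $P\vec q\in L(v,m)$.

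\emph{Cases $\K_t\psi$ and $\Kd_t\psi$.} Here $r<d$. Let $i=t[v,w]$, and let $B$ be the $i$-block of $\alpha$. Its cell $c$ contains $v$ and is available to $i$. The top $v_0$ of $c$ is $v$ or the parent of $v$. Put $m=v_0\wedge w$. Then $v_0$ is at most $r$ levels below $m$, and $w$ is at most $r+1$ levels below $m$. So $m$ is active for $v_0$, all pairs $(u,w)$ with $u\in c$ are $(r+1)$-close, and Lemma~\ref{lem.block} applies.

We check that $m$, as an ancestor of $v_0$, is relevant to $i$. If $t$ is a register, then $i$ is named at $w$. Otherwise $i$ is named at $v\in c$, so $i$ owns $c$, and it is near $v_0$ by (S2). Hence $X^{\alpha,m}$ fits $(Y^m,i)$. The induction hypothesis, Lemma~\ref{lem.block} and (F2) now give
\begin{align*}
\N,\alpha,w\vDash\K_t\psi\ &\Leftrightarrow\ \psi\in\lambda(\beta,w)\text{ for all }\beta\in B\ \Leftrightarrow\ w\in Y^m_\psi\\
&\Leftrightarrow\ w\in X^{\alpha,m}_{\K_t\psi}\ \Leftrightarrow\ \K_t\psi\in\lambda(\alpha,w).
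\end{align*}
For $\Kd_t\psi$ the new anchor is $v$. All pairs $(u,v)$ with $u\in c$ are $1$-close, and $v_0\wedge v=v_0$ is active. So the induction hypothesis and Lemma~\ref{lem.block} apply to this anchor too. Since $Y^{v_0}$ is a table for $c$,
\begin{align*}
\N,\alpha,w\vDash\Kd_t\psi\ &\Leftrightarrow\ \psi\in\lambda(\beta,v)\text{ for all }\beta\in B\ \Leftrightarrow\ v\in Y^{v_0}_\psi\ \Leftrightarrow\ \psi\in L(v,c)\\
&\Leftrightarrow\ w\in X^{\alpha,m}_{\Kd_t\psi}\ \Leftrightarrow\ \Kd_t\psi\in\lambda(\alpha,w).
\end{align*}

\emph{Case $\CK_T\chi$.} Let $\beta$ be any world, over a node $u$, and let $i$ be named at $u$. The cell of the $i$-block of $\beta$ contains $u$ and is available to $i$. It is therefore the unique cell containing $u$ that $i$ owns, and the block projects onto it. It follows that the worlds reached from $\alpha$ by $T$-steps project onto the nodes reached from $v$ by $T$-steps.

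As $\chi$ is a sentence, we may evaluate it at $\beta$ with anchor $u$. By the induction hypothesis and (X3), it holds there iff $\chi\in L(u,u)$. So, by (L2), $\CK_T\chi$ holds at $\alpha$ iff it belongs to $L(v,v)$. By (X3) and (X4) this is equivalent to $\CK_T\chi\in\lambda(\alpha,w)$.
\end{proof}

Taking $w=v$ and using (X3) and (L1), we obtain the following.

\begin{proposition}\label{prop.sound}
If $(\phi,\theta)$ has a pseudo-model, then it is satisfiable.
\end{proposition}

\paragraph{From models to pseudo-models.}
Suppose that $\M=\langle W,I,R,\rho,\eta\rangle$ and $\sigma$ satisfy $(\phi,\theta)$. The two-sorted translation of \cite{WS} extends to $\CK$ by means of countable conjunctions. By the downward L\"owenheim--Skolem theorem for $\mathcal L_{\omega_1\omega}$, we may therefore take $W$ and $I$ to be countable.

We shall replace each agent by many copies, as in the unravelling used for the guarded fragment \cite{Gradel}. This destroys identities. Losing them is harmless in a condition, but not in a conclusion. The next lemma shows that conclusions depend on boundedly many agents. Its proof is the familiar bounded search tree for hitting sets.

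For worlds or nodes $v,w$, let $\mu(v,w)$ be the set of identities $x_a\approx b$ with $\eta(a,w)=\eta(b,v)$. Let $\mu_S(v,w)$ consist of those whose common value lies in $S$. Such a set \emph{satisfies} a test if the test is true when exactly the identities in the set are true. This is preserved when the set grows.

\begin{lemma}[Kernel lemma]\label{lem.ker}
For each $H\subseteq W$ and each test $\gamma$, there is $S\subseteq I$ with $|S|\leq n^{2n+1}$ such that the following holds for all $w\in W$. If $\mu(v,w)$ satisfies $\gamma$ for all $v\in H$, then $\mu_S(v,w)$ satisfies $\gamma$ for all $v\in H$.
\end{lemma}
\begin{proof}
For a partial map $g$ from $N$ to $I$, let $\mu(v,g)$ be the set of identities $x_a\approx b$ with $g(a)=\eta(b,v)$. Call $g$ \emph{sufficient} if $\mu(v,g)$ satisfies $\gamma$ for all $v\in H$.

Build a tree of partial maps, starting from the empty map. A sufficient map is a leaf. For any other $g$, choose $v_g\in H$ such that $\mu(v_g,g)$ does not satisfy $\gamma$. The children of $g$ are the maps $g\cup\{a\mapsto\eta(b,v_g)\}$ with $a\in N\setminus\mathrm{dom}(g)$ and $b\in N$. The tree has depth at most $n$ and branching at most $n^2$. So the set $S$ of all values of its maps has at most $n^2+\dots+n^{2n}\leq n^{2n+1}$ elements.

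Suppose that $h=\eta(\cdot,w)$ is sufficient, and take a maximal $g\subseteq h$ in the tree. If $g$ were not sufficient, then $\mu(v_g,g)\neq\mu(v_g,h)$. Thus $h(a)=\eta(b,v_g)$ for some $b$ and some $a\notin\mathrm{dom}(g)$, which contradicts maximality. So $g$ is sufficient, and $\mu(v,g)\subseteq\mu_S(v,w)$ for all $v$.
\end{proof}

Let $D$ be an equivalence class of $\M$. For each subformula $\Kd_t(\chi\to\gamma)$ of $\phi$ or $\theta$, apply the lemma to $\gamma$ and the set of worlds in $D$ that satisfy $\chi$. This set is well defined because $\chi$ is a sentence. Let $S(D)$ be the union of the resulting sets $S$. Put
\[
k=4+|Z|+(d+2)n+\ell\,n^{2n+1}.
\]

We regard a skeleton as a relational structure whose elements are its nodes, cells and agents. It has binary relations for `top', `member', `owner' and the maps $\eta(a,\cdot)$, and unary predicates for the three sorts and for the agents $\sigma(z)$. Recall that a structure has \emph{tree-width less than $k$} if it can be covered by a tree of \emph{bags} of at most $k$ elements, so that related elements share a bag and the bags containing any given element form a connected set.

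\begin{proposition}\label{prop.compl}
If $(\phi,\theta)$ is satisfiable, then it has a countable pseudo-model whose skeleton has tree-width less than $k$.
\end{proposition}
\begin{proof}
Let $\M$ be countable, as above. For $p\in W$ put $\Nm(p)=\{\eta(a,p)\mid a\in N\}$.

\emph{The skeleton.} Each node $v$ will lie over a world $\bar v\in W$, and will have a map $f_v$ that selects a copy of each $e\in I$. An agent in $\sigma(Z)$ is its own only copy. The copies of any other $e$ are pairs $(e,u)$, where $u$ is a node. We write $\pi$ for the map from copies to originals. Each non-root node $u$ has a \emph{source} $u'$, from which it \emph{inherits} a set $E\subseteq I$. This means that, outside $\sigma(Z)$, we set $f_u(e)=f_{u'}(e)$ for $e\in E$ and $f_u(e)=(e,u)$ for $e\notin E$. The root inherits nothing, and lies over a world satisfying $\phi$. We put $\eta(a,v)=f_v(\eta(a,\bar v))$.

For each node $v$ we create cells $c$ with top $v$, each associated with some $e_c\in I$:
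\begin{itemize}
\item for each $i$ near $v$ that does not own a parent cell of $v$, one cell owned by $i$, with $e_c=\pi(i)$;
\item for each $e\in I$, two ownerless cells with $e_c=e$.
\end{itemize}
Write $\bar c=[\bar v]_{e_c}$. The \emph{first member} of $c$ lies over $\bar v$, has source $v$, and inherits $\Nm(\bar v)$. Recursively, for each member $u$ of $c$ and each $p\in\bar c$, there is a further member of $c$ that lies over $p$, has source $u$, and inherits $\Nm(\bar u)\cup S(\bar c)$. All these members are children of $v$ in $V$. Let $A$ be the set of agents named at some node. The structure is countable, and (S2) holds by construction.

The nodes below $c$ are those whose chain of sources passes through the first member of $c$. A copy $(e,u)$ with $u$ below $c$ is therefore named only below $c$. Any other copy $(e,u)$ that is named below $c$ was inherited by the first member, and so is named at the top. This proves (S1).

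\emph{Tree-width.} We use the tree given by the source relation. The bag of the root contains the root and the agents named there. Let $u$ be a member of a cell $c$ with top $v$. Its bag contains $u$, the source of $u$, $v$, $c$, the agents near $v$, the agents $\eta(a,u)$, and $f_u(S(\bar c))\cap A$. Bags have at most $k$ elements, and related elements share a bag. The bag of any node contains all agents near that node.

Say that a node is created at itself, a cell at its first member, a copy $(e,u)$ at $u$, and the agents in $\sigma(Z)$ at the root. Each element of the bag of $u$ is either created at $u$ or lies in the bag of the source of $u$. Hence the bags containing a given element form a connected set.

\emph{Two properties of cells.} For every cell $c$ and $v\in c$:
\begin{enumerate}
\item[(a)] if $u\in c$, then $\bar u\in\bar c$ and $\mu_{S(\bar c)}(\bar u,\bar v)\subseteq\mu(u,v)\subseteq\mu(\bar u,\bar v)$;
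\item[(b)] if $p\in\bar c$, then $c$ has a member $u$ with $\bar u=p$ and $\mu(u,v)=\mu(p,\bar v)$.
\end{enumerate}
The top and the first member lie over the same world and agree on all names, so it is enough to consider members. Then (a) holds because all members use the same copies of $S(\bar c)$, and equal copies have equal originals. For (b), take the further member over $p$ whose source is $v$.

\emph{States and certificate.} If $\psi\in\Sigma$ is a predicate atom or begins with a modality, put $X^v_\psi=\{w\mid\M,\bar v,\bar w\vDash\psi\}$. Define the other $X^v_\psi$ by (X1). The two sides of a local identity are evaluated through a single injection, $f_v$ or $f_w$. Consequently
\[
w\in X^v_\psi\ \Leftrightarrow\ \M,\bar v,\bar w\vDash\psi\qquad\text{for all anchored }\psi\in\Sigma.\tag{$\dagger$}
\]
Put
\[
Y^c_\psi=\bigcap_{u\in c}X^u_\psi,\qquad L(v,w)=\{\psi\mid w\in X^v_\psi\},\qquad L(v,c)=\{\psi\mid v\in Y^c_\psi\}.
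\]
Condition (L1) follows from $(\dagger)$. By (a) and (b), each cell $c$ projects onto $\bar c$. So the $T$-successors of a node $v$ project onto those of $\bar v$, and (L2) follows. Since $\pi(t[v,w])=t[\bar v,\bar w]$, each $X^v$ satisfies (X2). Conditions (X3) and (X4) are immediate. Thus $X^v$ is a state over $v$, and $Y^c$ is a table for $c$.

\emph{Fitting.} We claim that $X^v$ fits $(Y^c,i)$ whenever $v\in c$ and either $i=*$ or $\pi(i)=e_c$. Only (F2) needs proof. If $t[v,w]=i$, then the class of $\bar v$ for the agent $t[\bar v,\bar w]$ is $\bar c$. The clause for $\K_t\psi$ follows from $(\dagger)$, since $c$ projects onto $\bar c$. For $\Kd_t\psi$ we must show
\[
\M,p,\bar v\vDash\psi\text{ for all }p\in\bar c\quad\Leftrightarrow\quad v\in X^u_\psi\text{ for all }u\in c.
\]
Here $\psi$ is an implication between a test and an anchored formula. If it fails at $p$, take $u$ as in (b). Both the test and the anchored formula keep their truth values, so $v\notin X^u_\psi$. Conversely, assume the left side and let $u\in c$.
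\begin{itemize}
\item Let $\psi=\gamma\to\psi'$, and suppose that $\mu(u,v)$ satisfies $\gamma$. By (a), so does $\mu(\bar u,\bar v)$. Hence $\M,\bar u,\bar v\vDash\psi'$, and $v\in X^u_{\psi'}$ by $(\dagger)$.
\item Let $\psi=\chi\to\gamma$, and suppose that $v\in X^u_\chi$. By $(\dagger)$, $\chi$ holds at $\bar u$. By Lemma~\ref{lem.ker}, $\mu_{S(\bar c)}(\bar u,\bar v)$ satisfies $\gamma$. By (a), so does $\mu(u,v)$.
\end{itemize}

\emph{Goodness.} We show by induction on $r$ that every $X^v$ is $r$-good. Assume this for $r$. Let $c$ have top $v$, and let $i=*$ or $\pi(i)=e_c$. Then $Y^c$ $r$-extends $X^v$ for $i$, with the states $X^u$ of the members as witnesses. For (E2), note that the first member has the same family of sets as the top. This gives (G1), and it gives (G2) for agents near $v$. If $i$ is not near $v$, then by (S1) it is named in at most one of the two ownerless cells with top $v$ and $e_c=\pi(i)$. The other is available to $i$, since an agent near one of its members is named at that member or is near $v$. This completes (G2).
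\end{proof}

\paragraph{The algorithm.}
We use the following standard consequence of Rabin's theorem \cite{Rabin}; see \cite{Courcelle,Seese}. It is obtained by interpreting structures of tree-width less than $k$ in labelled trees and translating the resulting sentence into a tree automaton.

\begin{fact}\label{fact.mso}
Given $k$ and an MSO sentence $\Phi$ over a finite relational signature, one can decide whether $\Phi$ has a countable model of tree-width less than $k$. This takes time at most $\tow(f(k+|\Phi|))$ for an elementary function $f$.
\end{fact}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th.main}]
Reachability is definable in MSO, so being a skeleton is an MSO property. A certificate is a finite tuple of sets. We record $L(v,w)$ at the lower of the two nodes, together with their distance and which of them is the anchor. We record $L(v,c)$ at $v$ if $v$ is a member, and at $c$ if $v$ is the top. Then (L1) and (L2) are MSO conditions.

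States and tables are $|\Sigma|$-tuples of sets, and the conditions on them, including fitting, are first-order in these sets. The definition of $(r+1)$-good uses quantifiers over elements and over such tuples, and refers to $r$-goodness four times. Unfolding it $d$ times gives a sentence $\Phi$, computable in elementary time, that holds exactly in the skeletons of pseudo-models.

By Propositions~\ref{prop.sound} and~\ref{prop.compl}, $(\phi,\theta)$ is satisfiable iff $\Phi$ has a countable model of tree-width less than $k$. Fact~\ref{fact.mso} places the problem in \Tower.
\end{proof}

\section{Complexity}\label{sec.low}

A \emph{tile system} is a finite set of tiles with horizontal and vertical compatibility relations $\mathsf H$ and $\mathsf V$. Consider the following problem: given a tile system, a tile $s_0$ and $h$ in unary, can the square of side $\tow(h)$ be tiled with $s_0$ at the origin? It is \Tower-hard, by the usual encoding of computations as tilings \cite{vEB}.

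We reduce it to satisfiability with nested counters, a technique that goes back to Stockmeyer \cite{Stockmeyer} and was used for products of modal logics in \cite{GJL}. A number is represented by a world whose children hold its bits. Knowing who lets the children share an agent, and they publish their bits as \emph{de re} facts about that agent.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th.main}]
For $0\leq k\leq h$, take a parameter $z_k$, a name $a_k$ with register $x_k$, and a proposition letter $p_k$. For $j=1,2$, take letters $B^j$ (bit) and $G^j$ (carry), and unary predicates $D^j$ and $F^j$. Take a letter $Q_s$ for each tile $s$. Put
\[
\Box_k\psi=\K_{z_k}(p_k\to\psi),\qquad \Box^\downarrow_k\psi=\Kd_{z_k}(p_k\to\psi),\qquad \UU=\K_{z_0}\cdots\K_{z_h}\K_{z_h}\cdots\K_{z_0}.
\]
Let $\Diamond_k$ and $\Diamond^\downarrow_k$ be the duals, and let $\UU^\downarrow$ be $\UU$ with its first modality changed to $\Kd_{z_0}$. Let $\Zero^j_0=\Eq^j_0=\Suc^j_0=\top$, and
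\[
\Zero^j_{k+1}=\Box_k\neg B^j,\qquad \Eq^j_{k+1}=\Box_k(B^j\lra D^jx_{k+1}),\qquad \Suc^j_{k+1}=\Box_k(B^j\lra F^jx_{k+1}).
\]
Our sentence is $\Diamond_h\top\land\bigwedge_{k\leq h}\UU(p_k\to A_k)$, where $A_k$ is the conjunction of the following formulas for $j=1,2$ and all tiles $s$. A formula containing $\pm$ stands for two formulas: one with every $\pm$ deleted, and one with every $\pm$ read as $\neg$. The symbol $\oplus$ is exclusive or.
\begin{enumerate}[(1)]
\item For $k>0$: \ $\Diamond_{k-1}\top$ \ and \ $\K_{z_{k-1}}a_k$.
\item For all $k$: \ $\Diamond^\downarrow_k(\Suc^1_k\land\Eq^2_k)$ \ and \ $\Diamond^\downarrow_k(\Eq^1_k\land\Suc^2_k)$.
\item For $k<h$: \ $\Zero^1_k\to G^j$ \ and \ $\pm(B^j\land G^j)\to\Box^\downarrow_k(\Suc^1_k\land\neg\Zero^1_k\to\pm G^j)$.
\item For $k<h$:
\begin{align*}
\pm B^j&\to\UU^\downarrow(p_k\land\Eq^1_k\to\pm D^jx_{k+1}),\\
\pm(B^j\oplus G^j)&\to\UU^\downarrow(p_k\land\Eq^1_k\to\pm F^jx_{k+1}).
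\end{align*}
\item For $k=h$: exactly one $Q_s$ holds, $\Zero^1_h\land\Zero^2_h\to Q_{s_0}$, and
\begin{align*}
Q_s&\to\Box^\downarrow_h(\Eq^1_h\land\Eq^2_h\to Q_s),\\
Q_s&\to\Box^\downarrow_h\big(\Suc^1_h\land\neg\Zero^1_h\land\Eq^2_h\to\textstyle\bigvee_{s\mathsf Hs'}Q_{s'}\big),\\
Q_s&\to\Box^\downarrow_h\big(\Eq^1_h\land\Suc^2_h\land\neg\Zero^2_h\to\textstyle\bigvee_{s\mathsf Vs'}Q_{s'}\big).
\end{align*}
\end{enumerate}
This is an anchored sentence of polynomial length and of the form stated in the theorem.

Suppose that it holds at some world, which we call the $(h+1)$-world. The \emph{children} of a $(k+1)$-world are the worlds in its $z_k$-class that satisfy $p_k$, and these are the \emph{$k$-worlds}. From any of these worlds $\UU$ reaches all the others. In particular, every $k$-world with $k\leq h$ satisfies $A_k$.

By induction on $k\leq h$ we define maps $\val^1_k,\val^2_k$ from the $k$-worlds to the integers modulo $\tow(k)$, such that for all $k$-worlds $v,w$:
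\[
\begin{array}{lcl}
\M,v,w\vDash\Zero^j_k&\Leftrightarrow&\val^j_k(v)=0,\\
\M,v,w\vDash\Eq^j_k&\Leftrightarrow&\val^j_k(v)=\val^j_k(w),\\
\M,v,w\vDash\Suc^j_k&\Leftrightarrow&\val^j_k(v)=\val^j_k(w)+1.
\end{array}
\]
This is trivial for $k=0$. Once it holds for $k$, the children of every $(k+1)$-world realise all pairs of values: there is at least one child, and (2) applies.

For the induction step, let $k<h$ and let $w$ be a $(k+1)$-world. By (1), its children agree with it on the bearer $i$ of $a_{k+1}$. Take a child $u$ of $w$ and any $k$-world $u'$ with $\val^1_k(u')=\val^1_k(u)$. By (4), $D^j$ holds of $i$ at $u'$ iff $B^j$ holds at $u$. In particular, children of $w$ with the same $\val^1_k$ agree on $B^j$. Let $\val^j_{k+1}(w)$ be the number whose $q$th bit is $1$ iff $B^j$ holds at the children with $\val^1_k=q$.

By (3) and induction on $q$, those children satisfy $G^j$ iff all lower bits are $1$. So they satisfy $B^j\oplus G^j$ iff the $q$th bit of $\val^j_{k+1}(w)+1$ is $1$. Thus, at \emph{every} $k$-world with $\val^1_k=q$, the predicates $D^j$ and $F^j$ applied to $i$ give the $q$th bits of $\val^j_{k+1}(w)$ and $\val^j_{k+1}(w)+1$. The three equivalences for $k+1$ follow.

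The $h$-worlds now realise every position of the square, and (5) makes the letters $Q_s$ describe a tiling with $s_0$ at the origin.

Conversely, suppose that a tiling is given. Take a tree of worlds with a root of level $h+1$, in which each world of level $k+1$ has one child for each pair of numbers below $\tow(k)$. The letter $p_k$ holds on level $k$. The agents are the worlds and $h+1$ further agents, which interpret the $z_k$. A $z_k$-class consists of a world of level $k+1$ with its children, and all other classes are singletons. At a world of level at most $k$, the name $a_k$ denotes its ancestor of level $k$; elsewhere it denotes the root.

Consider a world of level $k<h$ whose first number is $q$. There, $B^j$ gives the $q$th bit of the $j$th number of its parent, and $G^j$ says that all lower bits of that number are $1$. Applied to a world of level $k+1$ with $j$th number $r$, the predicates $D^j$ and $F^j$ give the $q$th bits of $r$ and of $r+1$ modulo $\tow(k+1)$. On level $h$ the letters $Q_s$ follow the tiling. The formulas $\Zero$, $\Eq$ and $\Suc$ then have the meanings displayed above, and (1)--(5) hold.
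\end{proof}

\section{Maximality}\label{sec.max}

Definition~\ref{def.anch} admits identities as conditions and as conclusions, but not as both at once. We now show that no further pattern of identities can be added.

A \emph{pattern} $\epsilon(\xi_1,\dots,\xi_p;\zeta_1,\dots,\zeta_q)$ is a Boolean combination of identities between the displayed placeholders. Its \emph{operator} forms the formulas
\[
\Kd_t\big(\chi\to\epsilon(x_{a_1},\dots,x_{a_p};b_1,\dots,b_q)\big),
\]
where $\chi$ is a sentence and the names need not be distinct. For assignments $\alpha,\beta$ of values to the placeholders, write $\alpha\sqsubseteq\beta$ if they satisfy the same identities among the $\xi$'s, they satisfy the same identities among the $\zeta$'s, and each identity $\xi_i\approx\zeta_j$ true under $\alpha$ is true under $\beta$.

\begin{defn}
A pattern is \emph{convex} if, whenever $\alpha\sqsubseteq\beta\sqsubseteq\alpha'$ and it holds under $\alpha$ and $\alpha'$, it also holds under $\beta$.
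\end{defn}

The pattern $\xi_1\approx\zeta_1$ of knowing who is convex. So is `exactly one of $\xi_1\approx\zeta_1$ and $\xi_2\approx\zeta_2$'. The pattern $\xi_1\approx\zeta_1\to\xi_2\approx\zeta_2$ of functional dependence is not. Gr\"adel and P\"utzst\"uck \cite{GP} showed that local dependence is undecidable in combination with equality or with inclusion. The second half of the next theorem shows that every non-convex pattern can simulate enough dependence to have the same effect.

\begin{theorem}[Dichotomy]\label{th.dich}
The operator of a convex pattern is effectively definable by anchored formulas. Adding the operator of any non-convex pattern to the anchored formulas makes satisfiability undecidable, even without $\CK$ and without global premises.
\end{theorem}

We reduce from the undecidable problem of tiling $\mathbb N^2$ \cite{Berger}. By letting tiles record the parities of both coordinates, we may assume that, in any tiling, distinct unit squares with the same tile have no corner in common.

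Fix $l\geq1$, and take disjoint $l$-tuples of distinct names $\vec a,\vec b,\vec c,\vec d$. They stand for the lower left, lower right, upper left and upper right corners of a square. Identities between tuples are read componentwise. Let $\Grid_l$ be $\K_z$ applied to the conjunction of `exactly one $Q_s$ holds' and, for each tile $s$,
\begin{align*}
Q_s&\to\Kd_z(x_{\vec a}\approx\vec a\to Q_s),\\
Q_s&\to\hKd_z\big(x_{\vec b}\approx\vec a\land x_{\vec d}\approx\vec c\land\textstyle\bigvee_{s\mathsf Hs'}Q_{s'}\big),\\
Q_s&\to\hKd_z\big(x_{\vec c}\approx\vec a\land x_{\vec d}\approx\vec b\land\textstyle\bigvee_{s\mathsf Vs'}Q_{s'}\big).
\end{align*}
This is an anchored sentence. Call a set of worlds \emph{functional} if any two of them with the same tile and the same value of $\vec a$ also have the same values of $\vec b$ and $\vec c$.

A tiling gives a \emph{standard model} of $\Grid_l$. Its worlds are the unit squares, labelled with their tiles, and they form a single $z$-class. Each lattice point has its own $l$-tuple of distinct agents, and $\vec a,\vec b,\vec c,\vec d$ denote the tuples at the four corners.

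\begin{lemma}\label{lem.grid}
If $\Grid_l$ holds at a world whose $z$-class is functional, then the system tiles $\mathbb N^2$.
\end{lemma}
\begin{proof}
Let $J$ be the set of values of $\vec a$ in the class. Each element of $J$ determines a tile, by the first implication. By functionality it therefore determines values of $\vec b$ and $\vec c$. By the other two implications these values lie in $J$ and have compatible tiles. So we have maps $\mathit{right},\mathit{up}:J\to J$. Both of their compositions send the value of $\vec a$ at a world to the value of $\vec d$ at that world, so the maps commute. Fix $o\in J$, and give the position $(i,j)$ the tile of $\mathit{right}^i(\mathit{up}^j(o))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.dich}]
The \emph{matching} of an assignment to the placeholders is the set of identities $\xi_i\approx\zeta_j$ that it satisfies.

Suppose that $\epsilon$ is convex. Let $\tau$ and $\tau'$ be complete descriptions of the identities and non-identities among the $\xi$'s and among the $\zeta$'s, respectively. Let $\mathcal F$ be the set of matchings of assignments satisfying $\tau\land\tau'\land\epsilon$. Let $\gamma^+$ say that the matching includes a member of $\mathcal F$, and let $\gamma^-$ say that it is included in no member of $\mathcal F$. Both properties are preserved when the matching grows, so both can be written as tests. Under $\tau\land\tau'$, convexity makes $\epsilon$ equivalent to $\gamma^+\land\neg\gamma^-$. Hence $\Kd_t(\chi\to\epsilon(x_{\vec a};\vec b))$ is equivalent to the conjunction, over all $\tau$ and $\tau'$, of the anchored formulas
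\[
\tau(\vec a)\to\Big(\Kd_t\big(\chi\land\tau'(\vec b)\to\gamma^+\big)\land\Kd_t\big(\gamma^-\to\neg(\chi\land\tau'(\vec b))\big)\Big).
\]

Now suppose that $\epsilon$ is not convex, and take three assignments witnessing this. Since names may be repeated, we can identify placeholders. So we may assume that, in these assignments, the $\xi$'s have distinct values and so do the $\zeta$'s. For assignments of this kind, the matching is a partial bijection that determines the truth of $\epsilon$, and every partial bijection occurs.

We have matchings $\mu_1\subsetneq\mu_2\subsetneq\mu_3$ at which $\epsilon$ is true, false and true, respectively. By adding the pairs of $\mu_3\setminus\mu_2$ one at a time, we may assume that there is only one such pair. Group the placeholders as
\[
\epsilon(\vec\xi_0,\vec\xi_1,\xi_2,\vec\xi_3;\ \vec\zeta_0,\vec\zeta_1,\zeta_2,\vec\zeta_3),
\]
where $\mu_1$ matches $\vec\xi_0$ with $\vec\zeta_0$, $\mu_2$ also matches $\vec\xi_1$ with $\vec\zeta_1$, and $\mu_3$ also matches $\xi_2$ with $\zeta_2$. Let $l\geq1$ be the length of $\vec\xi_1$. Take tuples $\vec e_0,\vec e_1,\vec e_2$ of new names with the lengths of $\vec\xi_0,\vec\xi_3,\vec\zeta_3$. Conjoin $\Grid_l$ with:
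\begin{itemize}
\item $\K_ze$ for each new name $e$;
\item $\K_z$ applied to the statement that all names in use denote distinct agents;
\item for each tile $s$ and each name $g$ in $\vec b$ or $\vec c$,
\[
\K_z\Big(Q_s\to\Kd_z\big(Q_s\to\epsilon(x_{\vec e_0},x_{\vec a},x_g,x_{\vec e_1};\ \vec e_0,\vec a,g,\vec e_2)\big)\Big).
\]
\end{itemize}
In a model of the conjunction, take two worlds of the $z$-class with the same tile and the same value of $\vec a$. By the first two items, the matching in the third is $\mu_3$ if they agree on $g$, and $\mu_2$ if they do not. As $\epsilon$ excludes $\mu_2$, the class is functional, and Lemma~\ref{lem.grid} gives a tiling.

Conversely, expand the standard model of a tiling by letting the new names rigidly denote distinct new agents. Two squares with the same tile are either equal, with matching $\mu_3$, or have no corner in common, with matching $\mu_1$. In both cases $\epsilon$ holds.
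\end{proof}

Finally, we consider other ways of relaxing Definition~\ref{def.anch}. The last item below is a variant of Fitting's embedding \cite{Fitting}.

\begin{proposition}\label{prop.relax}
Satisfiability becomes undecidable if we allow any one of the following:
\begin{enumerate}[(i)]
\item free registers in the antecedent $\chi$ of $\Kd_t(\chi\to\gamma)$;
\item tests under a plain modality, in either one of the forms $\K_t(\chi\to\gamma)$ and $\K_t(\gamma\to\phi)$;
\item free registers in the argument of $\CK_T$;
\item variables assigned at two different worlds in the scope of one modality, even with a single name, modal depth three and no identity.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Conjoin $\Grid_1$, for $g\in\{b,c\}$, with
\[
\K_z\Kd_z(x_a\approx a\to P_gx_g)\qquad\text{and}\qquad\K_z\Kd_z(P_gx_g\to x_g\approx g).
\]
These force functionality. They hold in a standard model if, at each world, $P_g$ holds of just the bearer of $g$.

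(ii) Replace the second formula in (i) by one of
\begin{gather*}
\K_z\Kd_z\big(P_gx_g\to\K_{z'}(\top\to x_g\approx g)\big),\\
\K_z\K_{z'}g\ \land\ \K_z\Kd_z\big(P_gx_g\to\neg\K_{z'}(x_g\approx g\to\bot)\big).
\end{gather*}
Each implies that formula, and is equivalent to it when $z'$ denotes an agent whose classes are singletons.

(iii) Now let the $Q_s$ be unary. Take a letter $p$, and put $p_0=p$ and $p_1=\neg p$. Let $\psi$ be the conjunction of `exactly one $Q_sx_a$ holds', $\bigvee_{s\mathsf Hs'}(Q_sx_a\land Q_{s'}x_b)$, and, for $j=0,1$ and each tile $s$,
\[
p_j\to\hK_{z_j}p_{1-j},\qquad p_j\land Q_sx_a\to\K_{z_j}\big(p_{1-j}\to\textstyle\bigvee_{s\mathsf Vs'}Q_{s'}x_a\big).
\]
Suppose that $\K_z\big(\hKd_z(x_b\approx a)\land\Kd_z\CK_{\{z_0,z_1\}}\psi\big)$ holds at $w_0$. Its $z$-class contains worlds $w_0,w_1,\dots$ with $\eta(b,w_i)=\eta(a,w_{i+1})$. Following the witnesses of the $\hK_{z_j}$ from $v_0=w_0$ gives worlds $v_0,v_1,\dots$. Then $\psi$ holds at every $v_k$ with every anchor $w_i$. We get a tiling by placing $s$ at $(i,k)$ when $Q_s$ holds of $\eta(a,w_i)$ at $v_k$.

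Conversely, given a tiling, take the worlds $\mathbb N$, and as agents take $\mathbb N$ together with three agents for the parameters. Put $\eta(a,k)=k$ and $\eta(b,k)=k+1$, and let $p$ hold at the even worlds. There is one $z$-class. The $z_0$-classes are the sets $\{2k,2k+1\}$, and the $z_1$-classes are $\{0\}$ and the sets $\{2k+1,2k+2\}$. Let $Q_s$ hold of $i$ at $k$ iff $s$ is at $(i,k)$.

(iv) Satisfiability of identity-free first-order sentences $\forall x\exists y\forall u\,\psi(x,y,u)$, with $\psi$ quantifier-free and all predicates binary, is undecidable \cite{KMW}. Take the conjunction of $\K_z[x:=a]\hK_z[y:=a]\K_z\psi(x,y,a)$ with
\[
\K_z[x:=a]\K_z[y:=a](\pm Pxy\to\K_z{\pm}Pxy)
\]
for each predicate $P$ in $\psi$. In a model, the bearers of $a$ in the $z$-class form a first-order model of the sentence. Conversely, a first-order model gives an epistemic model whose worlds and agents are its elements, with universal relations, rigid predicates and $\eta(a,w)=w$.
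\end{proof}

\section{Discussions and future work}\label{sec.con}

Although \ELAS\ is undecidable over S5 models, the examples for which it was designed lie in a decidable logic. That logic has non-rigid names, \emph{de re} knowledge about several agents at once, knowing who, and common knowledge of sentences. Theorem~\ref{th.dich} shows that it is maximal with respect to operators given by patterns of identities. It does not subsume the decidable monodic fragments of \cite{AHKMW}, which have quantifiers and unrestricted identity, and it may have decidable extensions of other kinds.

Proposition~\ref{prop.sound} uses only the single anchor and the restrictions on $\CK$. The conditions on identities are needed just for the bound on tree-width. So the same method should apply to other operators for which an analogue of the kernel lemma holds.

We leave the following questions open:
\begin{itemize}
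\item Is satisfiability of anchored sentences decidable over finite models?
\item What is the exact complexity at a fixed modal depth, or without identity? Our lower bound uses both unbounded depth and knowing who.
\item Can registers be allowed in the group $T$ of $\CK_T\chi$, with $\chi$ still a sentence?
\item Is there a natural complete proof system that stays within the anchored formulas and includes common knowledge?
\end{itemize}

\end{document}
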